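# How far continuous and feedback LQ-optimal control extends to higher-index partial differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alalabi and Morris showed that, for partial differential-algebraic equations (PDAEs) of radiality index 0, the finite-time linear-quadratic optimal control is continuous and is a bounded state feedback. We study how far these conclusions extend. The systems are in Weierstraß form with a bounded input operator and consistent initial states. There is no terminal cost, and the state weight is block diagonal and coercive on the range of the nilpotent operator. At index 1, both conclusions hold if the input operator of the dynamical part is Hilbert–Schmidt. No larger Schatten class suffices: for each $r>2$ we construct a system with this operator in $\mathcal S_r$ whose generic optimal control is unbounded on every time interval, and which has no bounded optimal feedback at any time. At index 1 the optimal control still belongs to every $L^q$ with $q<\infty$. At index 2 it can fail to belong to any $L^q$ with $q>2$ on any interval, even when there is no dynamical part.

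**Key words.** Partial differential-algebraic equations, linear-quadratic optimal control, radiality index, Schatten classes, conditional bases.

## 1. Introduction

Partial differential-algebraic equations (PDAEs) couple an evolution equation to constraints. They occur in models of incompressible flow, electrical networks and piezoelectric beams. The effect of the constraints is measured by an index, of which there are several inequivalent versions in infinite dimensions [7]. We use the radiality index. For the systems considered here, index $p$ means that the state may contain up to $p$ time derivatives of the control.

In finite dimensions, a high index is no obstacle to regular linear-quadratic (LQ) control. Petreczky and Zhuk [15] reduced the LQ problem for a general DAE to one for an ordinary differential equation, and expressed the optimal control as a linear function of the optimal state. Ilchmann et al. [10] treated single-input systems of any index by adding derivatives of the control to the state.

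Less is known in infinite dimensions. Barbu and Favini [5] studied degenerate equations with convex costs and square integrable controls. Gernandt and Reis [8] obtained an $L^2$ minimizer and a bounded Riccati operator at pseudo-resolvent index one. On an infinite horizon, Opmeer and Staffans derived an algebraic Riccati equation for a very general class [13] and, allowing singular costs, a proportional-derivative feedback [14]. Alalabi and Morris [1] reached two stronger conclusions at radiality index 0: the optimal control is *continuous*, and it is a *bounded* operator applied to the current state. They proposed higher index as a problem for future work. To our knowledge, it has not been decided whether these two conclusions survive.

This paper shows that they do not survive in general, and determines the Schatten classes for which they do. Let $B_1$ be the input operator of the dynamical part. Under Assumptions 1 and 2 below, with no terminal cost and for consistent initial states, we prove the following.

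- At index 1, the optimal control is in $L^q$ for all $q<\infty$. If $B_1$ is Hilbert–Schmidt, it is continuous and is a state feedback with gain $O((t_f-t)^{-1/2})$ (Theorem 3.3). This rate is sharp.
- For each $r>2$, both conclusions fail for some index-1 system with $B_1$ in the Schatten class $\mathcal S_r$ (Theorem 4.4).
- At index 2, the optimal control may lie in no $L^q$ with $q>2$ on any interval, even without a dynamical part (Theorem 5.1).

The counterexamples have bounded input operators and identity weights. Thus neither boundary control nor a singular cost is responsible for them.

The positive result adapts the Rellich identity used for elliptic boundary value problems by Jerison and Kenig [11], in a first-order form like that of Auscher, Axelsson and McIntosh [2]. The special role of Hilbert–Schmidt operators is familiar from double operator integrals [6]. The index-1 counterexample uses Babenko's conditional basis [3]. The construction of badly behaved sectorial operators from such bases goes back to McIntosh and Yagi [12] and Baillon and Clément [4]. The new step is to realize such an operator in the optimal dynamics of a PDAE.

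Section 2 formulates the problem. Section 3 contains the positive results, and Section 4 shows that they are sharp in the Schatten scale. Section 5 gives the index-2 example.

## 2. Problem statement

All Hilbert spaces are complex and separable, and $c,C$ denote positive constants that may change from line to line. The class $\mathcal S_r$ consists of the compact operators with singular values in $\ell^r$, so $\mathcal S_2$ is the Hilbert–Schmidt class. Fix $t_f>0$ and consider
$$\frac{d}{dt}Ex=Ax+Bu,\qquad (Ex)(0)=Ex_i,$$
with state space $\mathcal X$ and input space $\mathcal U$.

**Assumption 1.** The system is in Weierstraß form on $\mathcal X=\mathcal X_1\oplus\mathcal X_0$:
$$\dot x_1=A_1x_1+B_1u,\qquad \frac{d}{dt}Nx_0=x_0+B_0u. \tag{2.1}$$
Here $A_1$ generates a $C_0$-semigroup $T(t)$, the operators $B_1,B_0,N$ are bounded, and $N$ is nilpotent.

The radiality index of (2.1) is the least $p\ge0$ with $N^{p+1}=0$; see [7, Definition 5.1 and Proposition 6.3]. The case $N=0$ is the one in [1]. The cost is
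$$J(x,u)=\int_0^{t_f}\langle Qx,x\rangle+\langle Ru,u\rangle\,dt .$$

**Assumption 2.** The weights are bounded and self-adjoint, $R$ is coercive, $Q=Q_1\oplus Q_0\ge0$, and $\langle Q_0z,z\rangle\ge c\|z\|^2$ for $z\in\operatorname{ran}N$.

The block structure of $Q$ is also assumed in [1]. The last condition is empty at index 0. At higher index it prevents minimizing sequences from developing impulses.

A *trajectory* is a pair $W=(x,u)\in L^2(0,t_f;\mathcal X\times\mathcal U)$ that solves (2.1), with $x_1$ a mild solution and $Nx_0\in H^1$. A state $x_i$ is *consistent* if some continuous trajectory has $x(0)=x_i$. Every $x_i\in\mathcal X_1$ is consistent, as the control $u=0$ shows. Let $\mathcal B_0$ be the space of trajectories with $(Ex)(0)=0$. It is closed in $L^2$.

**Proposition 2.1.** *Let $\bar W$ be a continuous trajectory with initial state $x_i$. Then $J$ has a unique minimizer $W^{opt}=(x^{opt},u^{opt})$ among trajectories with $(Ex)(0)=Ex_i$. The map $\bar W\mapsto W^{opt}$ is linear and bounded in the $L^2$ norm. Moreover, $J(W^{opt})$ is the infimum of $J$ over continuous trajectories with $x(0)=x_i$.*

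*Proof.* On $\mathcal B_0$ we have $\|x_1\|_{L^2}^2\le C\|u\|_{L^2}^2\le CJ$. The function $x_0+B_0u=\frac d{dt}Nx_0$ takes values in $\overline{\operatorname{ran}N}$, so Assumption 2 also gives $\|x_0\|_{L^2}^2\le CJ$. Hence $J^{1/2}$ is an equivalent Hilbert norm on $\mathcal B_0$. The first two assertions follow by applying the Riesz representation theorem to the minimization over $\bar W+\mathcal B_0$.

Extend $W^{opt}-\bar W$ by zero to $t<0$ and convolve it with a mollifier supported in $(\varepsilon,2\varepsilon)$. The result is a continuous element of $\mathcal B_0$ that vanishes at $t=0$. It converges to $W^{opt}-\bar W$ in $L^2$ as $\varepsilon\to0$, which proves the last assertion. ∎

In particular, if $u^{opt}$ is essentially unbounded, then the problem restricted to continuous trajectories has no solution.

**Remark 2.2.** The admissible set in [1] imposes $x(0)=x_i$ in addition to $(Ex)(0)=Ex_i$. This does not change the infimum, but it can prevent attainment. For the scalar equation $0=x+u$ with $x_i=1$, the infimum is $0$ and no continuous control with $u(0)=-1$ attains it. We therefore read the results of [1] with the initial condition on $Ex$ only. Our counterexamples do not rely on this effect.

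## 3. Continuity and feedback form of the optimal control

Throughout this section $N^2=0$. Let $NB_0=VK$ be the polar decomposition. Thus $K\ge0$, and $V$ is a partial isometry with initial space $\overline{\operatorname{ran}K}$. The range of $K$ need not be closed, and this is the source of the difficulty.

Applying $N$ to (2.1) gives $Nx_0=-VKu$. The algebraic equation is therefore equivalent to
$$Ku\in H^1,\qquad v=\frac d{dt}Ku,\qquad x_0=-B_0u-Vv. \tag{3.1}$$
For consistent $x_i$, its initial condition reads $(Ku)(0)=Ka$, where $a$ is the initial value of the control in $\bar W$.

Define a self-adjoint operator $M=(M_{jk})$ on $\mathcal U\times\mathcal U$ by
$$\langle M(u,v),(u,v)\rangle=\langle Ru,u\rangle+\langle Q_0(B_0u+Vv),B_0u+Vv\rangle+\|(I-V^*V)v\|^2 .$$
The last term vanishes along trajectories. By Assumption 2, $M$ is coercive. Write $(\mu,\lambda)=M(u,v)$. Since $M_{22}$ is invertible, $(u,v)\mapsto\xi=(u,\lambda)$ is an isomorphism. Define
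$$\mathcal K\xi=(K\lambda,Ku),\qquad H\xi=(\mu,v).$$
Both operators are bounded, $\mathcal K$ is self-adjoint, and
$$\operatorname{Re}\langle H\xi,\xi\rangle=\langle M(u,v),(u,v)\rangle\ge c\|\xi\|^2. \tag{3.2}$$
Along a trajectory,
$$\lambda=-V^*Q_0x_0,\qquad \|Ku\|=\|Nx_0\|. \tag{3.3}$$

The first lemma gives the optimality system.

**Lemma 3.1.** *Let $f(t)=B_1^*\int_t^{t_f}T^*(s-t)Q_1x_1^{opt}(s)\,ds$. The function $\xi$ associated with $W^{opt}$ is the only $L^2$ function with $\mathcal K\xi\in H^1$ that satisfies*
$$\frac d{dt}\mathcal K\xi=H\xi+(f,0),\qquad (Ku)(0)=Ka,\qquad (K\lambda)(t_f)=0. \tag{3.4}$$

*Proof.* Varying the control by $\varphi\in C^1$ with $\varphi(0)=0$ gives
$$\int_0^{t_f}\langle\mu+f,\varphi\rangle+\langle K\lambda,\dot\varphi\rangle\,dt=0 .$$
Together with (3.1), this is (3.4).

Now let $\xi$ be the difference of two solutions, and let $P_n$ be the spectral projection of $K$ for $[1/n,\infty)$. Then $P_nu,P_n\lambda\in H^1$, with $P_nu(0)=0$ and $P_n\lambda(t_f)=0$. Integrating the derivative of $\langle KP_nu,P_n\lambda\rangle$ gives
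$$\int_0^{t_f}\langle P_nv,\lambda\rangle+\langle u,P_n\mu\rangle\,dt=0 .$$
Both $v$ and $\mu$ take values in $\overline{\operatorname{ran}K}$, so $P_n$ disappears as $n\to\infty$. By (3.2), $\xi=0$. ∎

We need two tools. The first is the function
$$h(\xi)=\langle M(u,v),(u,v)\rangle-2\operatorname{Re}\langle\lambda,v\rangle=\langle M_{11}u,u\rangle-\langle M_{22}v,v\rangle .$$
Its two expressions show that
$$c\|\xi\|^2-C\|\lambda\|^2\le h(\xi)\le C\|u\|^2-c\|\xi\|^2, \tag{3.5}$$
with constants depending only on $M$. Moreover, $h$ is constant along each continuous solution of
$$\frac d{dt}\mathcal K\xi=H\xi. \tag{3.6}$$
Indeed, a smooth solution has $\langle\mu,\dot u\rangle=\langle K\dot\lambda,\dot u\rangle=\langle\dot\lambda,v\rangle$, which gives $\dot h=0$. The general case follows by mollification in time. This conservation law is the Rellich identity mentioned in the introduction.

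The second tool is the resolvent. By (3.2), $\Phi(\omega)=(i\omega\mathcal K-H)^{-1}$ exists and is uniformly bounded for real $\omega$. With $\Psi=\Phi\mathcal K$,
$$i\omega\Psi=I+\Phi H,\qquad \|\Psi(\omega)\|\le\frac C{1+|\omega|},\qquad \Phi'=-i\Psi\Phi,\qquad \Psi'=-i\Psi^2. \tag{3.7}$$

**Lemma 3.2.** *For each $d=(a,b)\in\mathcal U\times\mathcal U$, equation (3.6) has a solution $\xi[d]$ that is continuous on $[0,t_f]$, satisfies $Ku(0)=Ka$ and $K\lambda(t_f)=Kb$, and obeys*
$$\|\xi[d]\|_{L^\infty}\le C\|d\|,\qquad \|\xi[d]\|_{L^2}^2\le C\|d\|\,\|\mathcal Kd\|. \tag{3.8}$$

*Proof.* The proof has three steps.

*Step 1: approximation.* Replace $K$ by the invertible operator $K_n=K+I/n$, keeping $M$ fixed. The functional
$$\int_0^{t_f}\langle M(u,K_n\dot u),(u,K_n\dot u)\rangle\,dt-2\operatorname{Re}\langle K_nb,u(t_f)\rangle$$
has a minimizer over $u\in H^1$ with $u(0)=a$. It yields a smooth solution $\xi_n$ of $\mathcal K_n\dot\xi_n=H\xi_n$ with $u_n(0)=a$ and $\lambda_n(t_f)=b$. Conservation of $h$ and (3.5) give
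$$\|\xi_n(0)\|+\|\xi_n(t_f)\|\le C\|d\|$$
uniformly in $n$. By (3.2),
$$c\|\xi_n\|_{L^2}^2\le\operatorname{Re}\big(\langle u_n(t_f),K_nb\rangle-\langle K_na,\lambda_n(0)\rangle\big)\le C\|d\|\,\|\mathcal K_nd\|.$$

Pass to weak limits $\xi,\xi^0,\xi^1$ of $\xi_n,\xi_n(0),\xi_n(t_f)$ along a subsequence. Then $\|\xi^0\|+\|\xi^1\|\le C\|d\|$, and $\xi$ satisfies the second bound in (3.8). Extended by zero to $\mathbb R$, it solves
$$\frac d{dt}\mathcal K\xi=H\xi+\mathcal K\xi^0\delta_0-\mathcal K\xi^1\delta_{t_f} \tag{3.9}$$
in the sense of distributions. This contains (3.6) and both boundary conditions.

*Step 2: boundedness.* By (3.7), the inverse Fourier transform of $\Psi$ is
$$\Gamma(t)=\frac1{2\pi t}\int_{\mathbb R}e^{i\omega t}\Psi(\omega)^2\,d\omega,\qquad t\ne0 .$$
It is norm continuous away from $0$, and $\|\Gamma(t)\|\le C/|t|$. Equation (3.9) gives $\xi(t)=\Gamma(t)\xi^0-\Gamma(t-t_f)\xi^1$ almost everywhere on $\mathbb R$. So $\xi$ is continuous on $(0,t_f)$, and the right-hand side vanishes outside $[0,t_f]$. For $0<t\le t_f/2$, subtract its value at $-t$:
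$$\xi(t)=[\Gamma(t)-\Gamma(-t)]\xi^0-[\Gamma(t-t_f)-\Gamma(-t-t_f)]\xi^1. \tag{3.10}$$
Since $\int\Psi^2=i\int\Psi'=0$, the substitution $\sigma=\omega t$ gives
$$\Gamma(t)-\Gamma(-t)=\frac1\pi\int_{\mathbb R}\frac{1-\cos\sigma}{\sigma^2}\Big[\frac{i\sigma}{t}\Psi\Big(\frac\sigma t\Big)\Big]^2d\sigma. \tag{3.11}$$
This is uniformly bounded by (3.7). Reflecting about $t_f$ instead of $0$ treats $[t_f/2,t_f)$ and completes the proof of (3.8).

*Step 3: the endpoints.* By (3.10), (3.11) and dominated convergence, it suffices to show that the bounded family $i\omega\Psi(\omega)$ converges strongly as $|\omega|\to\infty$. It vanishes on $\ker\mathcal K$. If $\zeta=H^{-1}\mathcal K\zeta'$, then $i\omega\Psi\zeta=\zeta+\Psi\zeta'\to\zeta$.

The sum of these two subspaces is dense. Indeed, if $\chi$ is orthogonal to both, then $\chi'=H^{-*}\chi\in\ker\mathcal K$ and $\langle H^*\chi',\chi'\rangle=0$. By (3.2), $\chi=0$. ∎

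We can now prove the main result of this section.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold with $N^2=0$, and let $x_i$ be consistent.*

1. *The pair $(x^{opt},u^{opt})$ belongs to $L^q(0,t_f)$ for every $q<\infty$.*
2. *If $B_1\in\mathcal S_2$, this pair is continuous on $[0,t_f]$.*
3. *If $B_1\in\mathcal S_2$, there are operators $F(t)\in\mathcal L(\mathcal X,\mathcal U)$, independent of $x_i$, such that*
$$u^{opt}(t)=F(t)x^{opt}(t),\qquad \|F(t)\|\le C(t_f-t)^{-1/2},\qquad 0\le t<t_f .$$

*Proof.* We omit the superscript *opt*. Since $x_1$ is continuous and (3.1) holds, it suffices to prove parts 1 and 2 for $\xi$. Let $g=Q_1x_1$ on $[0,t_f]$ and $g=0$ elsewhere. The formula
$$f(t)=\int_0^{t_f}B_1^*T^*(s)g(t+s)\,ds$$
extends $f$ to a continuous function on $\mathbb R$ with compact support. Let $\xi^f=(u^f,\lambda^f)$ have Fourier transform $\Phi(\omega)(\hat f(\omega),0)$. It solves the differential equation in (3.4) on $\mathbb R$.

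**1.** Fix $2<q<\ell<\infty$. By (3.7), $\Phi$ and $\omega\Phi'$ are bounded. By the Hilbert space version of Mikhlin's theorem [17], these bounds make $\Phi$ a Fourier multiplier on $L^\ell$. Hence $\xi^f$ and $\frac d{dt}\mathcal K\xi^f$ belong to $L^\ell$.

Let $a_j$ be the mean of $u^f$ on $(0,2^{-j})$, and $b_j$ the mean of $\lambda^f$ on $(t_f,t_f+2^{-j})$. Put $d_j=(a-a_j,-b_j)$. Hölder's inequality gives $\|d_j\|\le C2^{j/\ell}$ and
$$\|Ka_j-(Ku^f)(0)\|+\|Kb_j-(K\lambda^f)(t_f)\|\le C2^{-j+j/\ell}.$$
By (3.8), $\|\xi[d]\|_{L^q}\le C\|d\|^{1-1/q}\|\mathcal Kd\|^{1/q}$. Therefore $\|\xi[d_{j+1}-d_j]\|_{L^q}\le C2^{j/\ell-j/q}$, and the series
$$\xi^f+\xi[d_0]+\sum_{j\ge0}\xi[d_{j+1}-d_j]$$
converges in $L^q(0,t_f)$. By (3.6), its image under $\mathcal K$ converges in $H^1$. The sum thus solves (3.4), and it equals $\xi$ by Lemma 3.1.

**2.** We have $\hat f=k\hat g$, where $k(\omega)=\int_0^{t_f}e^{i\omega s}B_1^*T^*(s)\,ds$. Plancherel's theorem in the Hilbert space $\mathcal S_2$ gives $k\in L^2(\mathbb R;\mathcal S_2)$. Hence $\|\hat f\|_{L^1}\le C\|g\|_{L^2}$. Since $\Phi$ is bounded, $\xi^f$ is continuous and
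$$\|\xi^f\|_{L^\infty}\le C\|g\|_{L^2}. \tag{3.12}$$
By Lemmas 3.1 and 3.2, $\xi=\xi^f+\xi[(a-u^f(0),-\lambda^f(t_f))]$ is continuous.

**3.** Fix $t<t_f$, and let $J_t$ be the cost incurred on $[t,t_f]$. Since $\xi$ is continuous and $\mathcal K\xi$ is $C^1$, difference quotients give
$$\frac d{ds}\langle Ku,\lambda\rangle=\langle v,\lambda\rangle+\langle u,\mu+f\rangle .$$
Integrate over $[t,t_f]$ and apply Fubini's theorem to the term containing $f$. This yields
$$J_t=\int_t^{t_f}\langle T(s-t)x_1(t),Q_1x_1(s)\rangle\,ds-\langle Ku(t),\lambda(t)\rangle .$$
By (3.3), $J_t\le C\|x(t)\|J_t^{1/2}+C\|x(t)\|^2$. Hence $J_t\le C\|x(t)\|^2$.

Now construct $\xi^f$ from $g\mathbf 1_{[t,t_f]}$ instead of $g$. This leaves $f$ unchanged on $[t,t_f]$, and (3.12) gives $\|\xi^f\|_{L^\infty}\le C\|x(t)\|$. The difference $\zeta=\xi-\xi^f$ is a continuous solution of (3.6) on $[t,t_f]$, with $L^2$ norm at most $C\|x(t)\|$. Since $h(\zeta)$ is constant, averaging gives
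$$h(\zeta(t))\le \frac{C\|x(t)\|^2}{t_f-t}.$$
By (3.3), the second component of $\zeta(t)$ has norm at most $C\|x(t)\|$. The left inequality in (3.5) now implies
$$\|u(t)\|\le C(t_f-t)^{-1/2}\|x(t)\|,$$
with $C$ independent of $t$ and $x_i$. The optimal trajectories form a vector space, so $x(t)\mapsto u(t)$ is a well-defined bounded linear map on a subspace of $\mathcal X$. Extend it by continuity, and by zero on the orthogonal complement. ∎

As in [15], part 3 represents the optimal control along optimal trajectories. It does not assert that the closed-loop equation has no other solutions.

**Remark 3.4.** The exponent $1/2$ is sharp. Take $\mathcal X_1=\{0\}$, $Q=I$, $R=I$ and the system $\dot z=y$, $0=z+Ku$, with $K=\operatorname{diag}(2^{-n})$ on $\ell^2$. In the coordinate with eigenvalue $k$, the control $u(t)=\cosh(\nu(t_f-t))$ with $\nu=\sqrt{1+k^2}/k$ solves the Euler–Lagrange equation and the terminal condition. It is therefore optimal for its initial state, and
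$$\|x(t)\|/|u(t)|\le k+2(t_f-t)/k .$$
Choosing $k$ comparable to $(t_f-t)^{1/2}$ gives $\|F(t)\|\ge c(t_f-t)^{-1/2}$.

## 4. Sharpness of the Hilbert–Schmidt condition

The counterexample is an orthogonal sum of finite-dimensional systems. Each is built from a Sylvester equation with bounded data and a large solution.

**Lemma 4.1.** *Let $0<\alpha<1$. There are $\kappa,c>0$ with the following property. For each $m\ge2$ there are an $m$-dimensional Hilbert space $\mathcal H_m$, an operator $L_m$ on it with eigenvalues in $(0,1/2]$, a skew-adjoint operator $\Lambda_m$ on $\mathbb C^{m-1}$, and operators $\Delta_m:\mathcal H_m\to\mathbb C^{m-1}$ and $Z_m:\mathbb C^{m-1}\to\mathcal H_m$ such that*
$$\sup_{\omega\in\mathbb R}\|(I+i\omega L_m)^{-1}\|\le\frac\kappa{\sqrt2},\qquad \|\Delta_m\|\le\pi,$$
$$Z_m-L_m^*Z_m\Lambda_m=\Delta_m^*,\qquad \|Z_m\|\ge c\,m^{\alpha/2}.$$

*Proof.* Let $\mathcal H_m$ be $\mathbb C^m$ with the norm
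$$\|y\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{k=1}^my_ke^{ik\theta}\Big|^2|\theta|^\alpha\,d\theta .$$
The partial sum operators of Fourier series are uniformly bounded in $L^2(|\theta|^\alpha d\theta)$ [3, 9], say by $C_\alpha$. Summation by parts therefore gives
$$\|\operatorname{diag}(d_k)\|\le C_\alpha\Big(|d_m|+\sum_{k<m}|d_{k+1}-d_k|\Big).$$
Put $L_m=\operatorname{diag}(2^{-k})$. For $\omega\neq0$, the numbers $(1+i\omega2^{-k})^{-1}$ move monotonically along a semicircle of diameter 1. Thus the first bound holds with $\kappa=3\sqrt2\,C_\alpha$.

Put $(\Delta_my)_j=y_{j+1}-y_j$. Parseval's identity and $|1-e^{i\theta}|^2\le\pi^2|\theta|^\alpha$ give $\|\Delta_m\|\le\pi$. On the standard basis of $\mathbb C^{m-1}$, define
$$\Lambda_me_j=i2^je_j,\qquad Z_me_j=(I-i2^jL_m^*)^{-1}\Delta_m^*e_j .$$
The Sylvester equation then holds. For $\mathbf 1=(1,\dots,1)$,
$$(Z_m^*\mathbf 1)_j=\big(\Delta_m(I+i2^jL_m)^{-1}\mathbf 1\big)_j=\frac1{1+i/2}-\frac1{1+i},$$
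so $\|Z_m^*\mathbf 1\|^2=(m-1)/10$. On the other hand, $|\sum_{k=1}^me^{ik\theta}|\le\min(m,\pi/|\theta|)$ gives $\|\mathbf 1\|^2\le Cm^{1-\alpha}$. The lower bound follows. ∎

Next we realize $L_m$ in an LQ problem. For $\beta,\varepsilon\in(0,1]$, set
$$L=\varepsilon L_m,\qquad A_1=\Lambda_m/\varepsilon,\qquad B_1=\beta\Delta_m,\qquad Z=\beta Z_m .$$
Then $Z$ does not depend on $\varepsilon$, and
$$Z-L^*ZA_1=B_1^*. \tag{4.1}$$
Take $\varepsilon$ so small that $2\kappa^2\|L\|^2\le1$. By Lemma 4.1,
$$P(\omega)=2\kappa^2(I+i\omega L)^*(I+i\omega L)-4\kappa^2L^*L-2I\ge0,\qquad\omega\in\mathbb R .$$
The matrix Fejér–Riesz theorem [16] states that a quadratic matrix polynomial which is non-negative on $\mathbb R$ equals $G(\omega)^*G(\omega)$ for a square matrix polynomial $G$ of degree at most one. Write $G(\omega)=D+i\omega K$. Comparing coefficients gives
$$K^*K=2\kappa^2L^*L,\qquad \|D\|\le\sqrt2\,\kappa, \tag{4.2}$$
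and hence
$$\tfrac12(D+i\omega K)^*(D+i\omega K)+K^*K+I=\kappa^2(I+i\omega L)^*(I+i\omega L). \tag{4.3}$$
In particular, $K$ is invertible. Consider the system
$$\dot x_1=A_1x_1+B_1u,\qquad \dot z=y+Du+w,\qquad 0=z+Ku, \tag{4.4}$$
with control $(u,w)\in\mathcal H_m\times\mathcal H_m$, algebraic state $x_0=(y,z)$, and weights $Q=I$, $R=I$. It has the form (2.1) with $N(y,z)=(z,0)$.

Minimizing the cost pointwise over $w$ gives
$$w=y=-\tfrac12(K\dot u+Du). \tag{4.5}$$
The remaining cost density is $\|x_1\|^2+\frac12\|K\dot u+Du\|^2+\|Ku\|^2+\|u\|^2$. By (4.3), its Euler–Lagrange equations are
$$\kappa^2\Big(I-L^*\frac d{dt}\Big)(u+L\dot u)=-B_1^*\psi,\qquad \dot\psi=A_1\psi-x_1,\qquad \psi(t_f)=0,\quad y(t_f)=0. \tag{4.6}$$
By convexity, (4.4)–(4.6) characterize the optimal trajectories on any interval $[t_0,t_f]$. They form a linear ordinary differential equation for $(x_1,\psi,u,\dot u)$, so these trajectories are smooth.

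The next lemma bounds the optimal control from below, whatever the algebraic initial state.

**Lemma 4.2.** *Fix $m$ and $\beta$. For all sufficiently small $\varepsilon$ the following holds. Let $0\le t_0\le t\le t_f-2/m$, and let $e$ be a unit vector with $\|Ze\|=\|Z\|$. Every optimal trajectory of (4.4) on $[t_0,t_f]$ with $x_1(t_0)=T(t_0-t)e$ and cost at most $t_f$ satisfies*
$$C_\kappa\|(u,w)(t)\|\ge(t_f-t-\pi\beta t_f^2)\|Z\|-1,$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* The group $T$ is unitary, and the cost bound gives $\|u\|_{L^1}\le t_f$. Hence $\|x_1(s)-T(s-t)e\|\le\pi\beta t_f$ on $[t_0,t_f]$. Since $\psi(t)=\int_t^{t_f}T(t-s)x_1(s)\,ds$,
$$\|\psi(t)-(t_f-t)e\|\le\pi\beta t_f^2. \tag{4.7}$$
By (4.2) and (4.5),
$$\kappa^2\|u+L\dot u\|\le C_\kappa\|(u,w)\|. \tag{4.8}$$

Put $\gamma=\kappa^2(u+L\dot u)+Z\psi$. Equations (4.1) and (4.6) give $\gamma-L^*\dot\gamma=L^*Zx_1$. Thus, for $s\ge t$,
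$$\gamma(t)=e^{-(s-t)L^{-*}}\gamma(s)+\int_t^se^{-(\tau-t)L^{-*}}Zx_1(\tau)\,d\tau .$$
Let $C'$ denote constants that depend only on $m$, $\alpha$ and $t_f$. The location of the eigenvalues of $L_m$ gives $\|e^{-\tau L^{-*}}\|\le C'e^{-\tau/\varepsilon}$ for $\tau\geq0$. The functions $x_1$ and $\psi$ are bounded by $C'$, so (4.8) gives $\|\gamma\|_{L^2}\le C'$. We can therefore choose $s\in[t_f-1/m,t_f]$ with $\|\gamma(s)\|\le C'$. It follows that
$$\|\gamma(t)\|\le C'\big(e^{-1/(m\varepsilon)}+\varepsilon\big)\le1$$
for small $\varepsilon$. Combine this with (4.7) and (4.8). ∎

To pass from a sequence of large controls to a single unbounded one, we use the following form of the uniform boundedness principle.

**Lemma 4.3.** *Let $Y$ be a Banach space and $S\in\mathcal L(Y,L^2(0,t_f;\mathcal U))$. Let $\mathcal I\subset(0,t_f)$ be an interval and $2<q\le\infty$. If $\sup_{\|y\|\le1}\|Sy\|_{L^q(\mathcal I)}=\infty$, then $\{y:Sy\in L^q(\mathcal I)\}$ is meagre.*

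*Proof.* The sets $\{y:\|Sy\|_{L^q(\mathcal I)}\le k\}$ are closed, convex and symmetric. If one had an interior point, it would contain a ball about $0$, contrary to the hypothesis. ∎

**Theorem 4.4.** *For each $r>2$ and $t_f>0$ there is a system (2.1) of radiality index 1, with $A_1$ skew-adjoint and $B_1\in\mathcal S_r$, that has the following properties for $Q=I$ and $R=I$.*

1. *For all $x_i$ in a residual subset of $\mathcal X_1$, the optimal control is essentially unbounded on every nonempty open subinterval of $(0,t_f)$.*
2. *For no $t\in[0,t_f)$ is there an $F\in\mathcal L(\mathcal X,\mathcal U)$ such that $u^{opt}(t)=Fx^{opt}(t)$ for all smooth optimal trajectories.*

*Proof.* Choose $\alpha<1$ and $\rho$ with $1/r<\rho<\alpha/2$. For $m=2,4,8,\dots$, take the system (4.4) with $\beta=m^{-\rho}$. Choose $\varepsilon$ so small that Lemma 4.2 applies and $\|K\|\le1/m$. Form the orthogonal sum of these systems.

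By (4.2), $B_0$ is bounded. The operator $A_1$ is skew-adjoint, $N^2=0\neq N$, and
$$\|B_1\|_{\mathcal S_r}^r\le\sum_{m=2,4,8,\dots}m(\pi m^{-\rho})^r<\infty .$$
If the initial state lies in one block, so does the optimal trajectory, because projection onto that block does not increase the cost. Along the blocks,
$$\beta\to0,\qquad \|Z\|\ge c\,m^{\alpha/2-\rho}\to\infty. \tag{4.9}$$

**1.** Fix a nonempty open interval $\mathcal I\subset(0,t_f)$ and $t\in\mathcal I$. In block $m$, take the unit vector $x_i=T(-t)e\in\mathcal X_1$. The zero control has cost $t_f$, so Lemma 4.2 applies with $t_0=0$ for large $m$. By (4.9), $\|(u,w)(t)\|\to\infty$. These controls are smooth, so their $L^\infty(\mathcal I)$ norms also tend to infinity. By Proposition 2.1, the optimal control depends boundedly in $L^2$ on $x_i\in\mathcal X_1$. Apply Lemma 4.3 to each interval with rational endpoints.

**2.** Fix $t\in[0,t_f)$. In block $m$, minimize the cost on $[t,t_f]$ with $x_1(t)=e$ and with $z(t)$ *free*. A minimizer exists because the cost is coercive in $(u,w)\in H^1\times L^2$. Its cost is at most $t_f$, and it is optimal for its own initial state. The natural boundary condition at $t$ is $K^*y(t)=0$, that is, $y(t)=0$. Therefore
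$$\|x(t)\|\le1+\|u(t)\|/m .$$
By Lemma 4.2 with $t_0=t$ and by (4.9), $\|(u,w)(t)\|\to\infty$. Hence $\|x(t)\|/\|(u,w)(t)\|\to0$.

Finally, continue each of these solutions of (4.4)–(4.6) backwards to time $0$. This gives smooth optimal trajectories on $[0,t_f]$ with the same values at $t$, which excludes a bounded $F$. ∎

Part 2 also excludes feedback laws that are only required to hold almost everywhere. The trajectories used lie in countably many finite-dimensional spaces, so a single exceptional null set would serve for all of them.

## 5. An example of radiality index 2

We now show that parts 1 and 2 of Theorem 3.3 have no analogue at index 2. Put
$$\theta=\frac\pi{t_f},\qquad \delta=\frac1{2\pi t_f\cosh t_f},\qquad \Omega=\operatorname{diag}(in\theta)_{n\ge1}\ \text{ on }\ell^2,\qquad \Sigma a=\sum_na_n .$$
In terms of Fourier series, $\Omega$ is a spatial derivative and $\Sigma$ is a point evaluation. Both $\Omega^{-1}$ and $\Sigma\Omega^{-1}$ are bounded. Consider
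$$\begin{aligned}\dot y^2&=y^1,&\qquad \dot y^3&=y^2+u,&\qquad 0&=y^3-\Omega^{-1}u,\\ \dot z^2&=z^1+w,& 0&=z^2-\delta\,\Sigma\Omega^{-1}u,\end{aligned} \tag{5.1}$$
with state $x=(y^1,y^2,y^3,z^1,z^2)\in(\ell^2)^3\times\mathbb C^2$ and control $(u,w)\in\ell^2\times\mathbb C$. This is (2.1) with $\mathcal X_1=\{0\}$ and $Nx=(y^2,y^3,0,z^2,0)$. Its radiality index is 2.

**Theorem 5.1.** *For system (5.1) with $Q=I$ and $R=I$, there is a consistent initial state such that $w^{opt}\notin L^q(\mathcal I)$ for every $q>2$ and every nonempty open interval $\mathcal I\subset(0,t_f)$.*

*Proof.* We construct uniformly bounded continuous trajectories whose optimal counterparts concentrate near a prescribed time. Fix $\mathcal I$ and $t_0\in\mathcal I$. Let $a_n=m^{-1/2}e^{-in\theta t_0}$ for $m<n\le2m$, and $a_n=0$ otherwise. Summing the geometric series gives, for $t\in[0,t_f]$,
$$|\Sigma e^{t\Omega}a|\le\frac{t_f}{\sqrt m\,|t-t_0|},\qquad\text{and}\qquad |\Sigma e^{t\Omega}a|\ge\frac2\pi\sqrt m\quad\text{if }|t-t_0|\le\frac{t_f}m. \tag{5.2}$$
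For every finitely supported $b$, Parseval's identity gives
$$\|\Sigma e^{t\Omega}b\|_{L^2(0,t_f)}\le\sqrt{2t_f}\,\|b\|. \tag{5.3}$$

For a smooth real function $\phi$ with $\phi(0)=1$, put $\eta=\phi(t)e^{t\Omega}a$ and define $W[\phi]$ by
$$y^1=\dot\phi\,e^{t\Omega}a,\quad y^2=\int_0^ty^1,\quad u=\eta-y^2,\quad y^3=\Omega^{-1}u,\quad z^2=\delta\Sigma y^3,\quad z^1=w=\tfrac\delta2\Sigma\eta .$$
Since $\dot y^3=\eta$, this is a smooth trajectory. Its value $(Ex)(0)$ does not depend on $\phi$. All its frequencies exceed $m\theta$. Together with an integration by parts, this shows that, for fixed $\phi$,
$$y^2,\quad y^3,\quad z^2,\quad \int_t^{t_f}\eta\,ds\qquad\text{are }O(m^{-1/2})\text{ uniformly in }t. \tag{5.4}$$

First take a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[t_0/2,t_f]$. By (5.2) and (5.4), $W[\chi]$ is bounded in the supremum norm, uniformly in $m$. Let $W^{opt}$ be the corresponding optimal trajectory.

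Next take $\phi(t)=\cosh(t_f-t)/\cosh t_f$. We show that $W=W[\phi]$ is close to $W^{opt}$. Since $J$ is the squared $L^2$ norm, $W-W^{opt}$ is the orthogonal projection of $W$ onto $\mathcal B_0$. It therefore suffices to estimate $\langle W,\tilde W\rangle_{L^2}$ for $\tilde W\in\mathcal B_0$ of norm one.

Put $\tilde\eta=\tilde y^2+\tilde u$. By (5.1), in each coordinate we have
$$\dot{\tilde y}^3=\tilde\eta,\qquad \dot{\tilde\eta}=\Omega\tilde\eta+\tilde y^1,\qquad \tilde\eta(0)=0 .$$
Variation of constants, (5.3) and Minkowski's inequality give $\|\sum_{n\le k}\tilde\eta_n\|_{L^2}\le\sqrt2\,t_f$ for all $k$. Since $\delta\sum_{n\le k}\tilde y^3_n\to\tilde z^2$ in $L^2$, it follows that
$$\|\tilde z^1+\tilde w\|_{L^2}=\|\dot{\tilde z}^2\|_{L^2}\le\sqrt2\,\delta t_f. \tag{5.5}$$
By (5.4), uniformly in $\tilde W$,
$$\langle W,\tilde W\rangle_{L^2}=\int_0^{t_f}\big(\langle y^1,\tilde y^1\rangle+\langle\eta,\tilde\eta\rangle\big)dt-\int_0^{t_f}\langle\eta,\tilde y^2\rangle\,dt+\int_0^{t_f}w\,\overline{(\tilde z^1+\tilde w)}\,dt+O(m^{-1/2}).$$
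We treat the three integrals in turn.

- Because $\ddot\phi=\phi$, the first integrand is $\frac d{dt}\langle y^1,\tilde\eta\rangle$. Its integral vanishes, since $y^1(t_f)=0$ and $\tilde\eta(0)=0$.
- The second integral equals $\int_0^{t_f}\langle\int_t^{t_f}\eta\,ds,\tilde y^1\rangle\,dt$, which is $O(m^{-1/2})$ by (5.4).
- By (5.3) and (5.5), the third has modulus at most $\delta^2t_f^{3/2}$.

Thus $\|W-W^{opt}\|_{L^2}\le\delta^2t_f^{3/2}+O(m^{-1/2})$. For large $m$, the interval $\mathcal I_m=[t_0,t_0+t_f/m]$ lies in $\mathcal I$. By (5.2) and the choice of $\delta$,
$$\|w\|_{L^2(\mathcal I_m)}\ge\frac{\delta\sqrt{t_f}}{\pi\cosh t_f}=2\delta^2t_f^{3/2}.$$
Hence $\|w^{opt}\|_{L^2(\mathcal I_m)}\ge c$ for large $m$. For $q>2$, Hölder's inequality gives
$$\|w^{opt}\|_{L^q(\mathcal I)}\ge c\,m^{1/2-1/q}\to\infty .$$

Apply Lemma 4.3 to the map $\bar W\mapsto w^{opt}$ on the Banach space of continuous trajectories with the supremum norm. Do this for all rational $q>2$ and all intervals with rational endpoints. By Baire's theorem, some continuous trajectory lies outside all the resulting meagre sets. Its initial state has the required property. ∎

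## 6. Conclusions

For arbitrary bounded input operators, the continuity and feedback results of Alalabi and Morris cannot be extended beyond radiality index 0. Under Assumptions 1 and 2 and without terminal cost, they extend to index 1 for all $B_1\in\mathcal S_r$ exactly when $r\le2$. The feedback gain may then grow like $(t_f-t)^{-1/2}$. At index 2 there is no general integrability beyond $L^2$, even for purely algebraic systems.

The threshold concerns $B_1$ alone, since the operator $B_0$ in Theorem 4.4 is bounded but not compact. We have not determined what happens when all of $B$ is compact. The positive results also do not cover terminal costs, or state weights that couple the two sub-states.
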